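# Sharp Limits of Proximal Denoiser Adaptation under Small Shifts of a Strongly Log-Concave Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Li and Tang bound the stationarity error of plug-and-play proximal gradient descent (PnP-PGD) by a vanishing term plus a *proximal mismatch* term, and they reduce the mismatch by adapting the denoiser on a few target images. We determine how far any adaptation can go. The source prior $p$ on $\mathbb R^d$ is smooth and strongly log-concave, the target log-density differs from it by a function with Hessian at most $\kappa$, and the reference denoiser is the target MAP denoiser at noise level $\sigma$. Let $q$ be the law of the source reconstructions. For small $\kappa$, large $d$, and any number $n$ of target images between a polynomial in $d$ and $e^{cd}$, the minimax stationarity error is
$$\sigma^2\kappa\,W_2(p,q)$$
up to an arbitrarily small relative error. For larger $n$, the prior $p$ is replaced by the Kullback–Leibler ball of radius $\log n$ around it. The formula then holds within a factor $\sqrt2$, up to a small multiple of $\sigma^2\kappa\sqrt d$. The factor disappears for denoising a standard Gaussian source with $\sigma^2\le3$. The lower bound is nonasymptotic and covers every reconstruction method. The upper bound is attained by PnP-PGD with a proximal denoiser whose training is not computationally efficient.

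## 1 Introduction

PnP methods solve inverse problems by alternating data-fidelity steps with a learned denoiser. When that denoiser was trained on another domain, the iterates need not approach a stationary point of the intended objective (Shoushtari et al., 2024; Xu et al., 2026a). Xu et al. (2026b) prove for PnP-PGD that
$$\frac1K\sum_{k=1}^K|\nabla F_\star(x_k)|^2\le \frac{C_0}{K}+\frac{C_1}{K}\sum_{k=1}^K d_k^2. \tag{1}$$
Here $F_\star$ is the target objective, and $d_k$ is the distance between the deployed denoiser and the target proximal map at the $k$th query. They then fine-tune the denoiser by proximal matching, whose population limit is the MAP denoiser (Fang et al., 2024). This leaves open how small the second term can be made with $n$ target images.

The obstacle is that MAP reconstructions are not distributed like images (Nikolova, 2007), so the regularizer is evaluated away from the training data. Pesme et al. (2025) recover the proximal map of a log-concave prior from exact scores. Vert et al. (2026) observe that the same procedure breaks down with learned scores. Minimax theory for scores does not quantify this effect, because it measures error under the data law (Wibisono et al., 2024; Baliga, 2026). In particular, Baliga (2026) shows that polynomially many samples give squared score error $\varepsilon d$ under the data law, and that an exponential cost appears at squared error $O(1)$. At the reconstructions, we find that a squared error of order $d$ survives $e^{cd}$ samples, and we compute its leading constant for small shifts. Table 1 summarizes the comparison.

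| Work | Error measured at | Information used | Result |
|---|---|---|---|
| Fang et al. (2024) | noisy inputs | population loss | consistency |
| Pesme et al. (2025) | a given input | score oracle | convergence rate |
| Baliga (2026) | data points | $n$ samples | order of $\log n$ needed |
| Xu et al. (2026b) | PnP queries | given mismatch | bound (1) |
| This paper | reconstructions | $n$ samples | minimax constant for small shifts |

*Table 1: Related analyses of learned proximal maps and scores.*

We obtain three results for smooth, strongly log-concave sources.

- **Lower bound.** For every $n$ and every linear forward operator, we construct two target priors that no method can handle simultaneously. The shift may be as large as half the strong convexity constant.
- **Matching adaptation.** For small shifts, large $d$ and at least polynomially many images, an adapted proximal denoiser matches the leading constant up to $n=e^{cd}$. Beyond that range it matches the leading term within a factor $\sqrt2$.
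- **Explicit learning curves.** For a standard Gaussian source in the same regime, we find the exact curve for denoising with $\sigma^2\le 3$. For an operator with a $k$-dimensional null space, the leading term decays like $n^{-1/k}$.

## 2 Background and Problem Setup

**Inverse problems.** We observe $y=AX+\tau Z$, where $X\in\mathbb R^d$ is an image, $A\in\mathbb R^{r\times d}$ with $r\le d$, and $Z$ is independent standard Gaussian noise. The data-fidelity term is $f(x)=\frac12|Ax-y|^2$.

**Source and target domains.** The source prior $p=e^{-V}$ is known. The target prior is $p_u\propto e^{-V-\kappa u}$ with $u$ unknown. As in Section 4.1 of Xu et al. (2026b), the reference is the target MAP denoiser:
$$R_u=\sigma^2(V+\kappa u),\qquad \mathsf D_u=\operatorname{prox}_{R_u},\qquad F_u=\eta f+R_u .$$
We write $x_u^\star(y)$ for the minimizer of $F_u$. PnP-PGD with a deployed denoiser $\widehat{\mathsf D}$ computes $z_k=x_{k-1}-\eta\nabla f(x_{k-1})$ and $x_k=\widehat{\mathsf D}(z_k)$. Its mismatch is $d_k=|x_k-\mathsf D_u(z_k)|$.

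**Adaptation rules.** Let $X_1,\dots,X_n$ and $X$ be independent draws from $p_u$. A *rule* is any measurable, possibly randomized, map $\hat x=\hat x(X_1,\dots,X_n,y)$. It may depend on everything in the model except $u$. Its stationarity error is
$$\mathcal R(\hat x,u)=\big(\mathbb E|\nabla F_u(\hat x)|^2\big)^{1/2}.$$
Running PnP-PGD after MSE or proximal-matching adaptation is a rule.

**Notation.** We write $W$ for the quadratic Wasserstein distance $W_2$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Constants $C,c>0$ depend only on their subscripts and on the numbers $m,L$ below. Standard facts (F1)–(F5) are stated in Appendix B.

## 3 Theory

We first introduce the distance that governs the problem. We then state the two bounds and evaluate them for a Gaussian source.

### 3.1 Basic Assumptions

The following assumptions hold throughout.

**Assumption 3.1 (Source).** The dimension is $d\ge4$. The potential $V$ is $m$-strongly convex, has an $L$-Lipschitz gradient, and is minimized at $0$.

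**Assumption 3.2 (Forward model).** We have $\eta\|A\|^2\le1$ and $\beta^2:=\eta\tau^2/\sigma^2\le2$.

This includes noiseless measurements ($\beta=0$) and Bayesian MAP estimation ($\beta=1$).

**Assumption 3.3 (Shift).** We have $0<\kappa\le m/2$, and $u$ belongs to
$$\mathcal U=\{u\in C^1(\mathbb R^d):\ \operatorname{Lip}(\nabla u)\le1,\ |\nabla u(0)|\le2\sqrt{d/m}\}.$$

The minimax error is $\mathcal R_n=\inf_{\hat x}\sup_{u\in\mathcal U}\mathcal R(\hat x,u)$.

### 3.2 Distance from the Reconstructions to the Data

Let $q$ be the law of $x_0^\star(y)$ when $X\sim p$. It is singular if $A$ has a null space. Define
$$\Phi(t)=\min\{W(\nu,q):\ \mathrm{KL}(\nu\|p)\le t\},\qquad t\ge0. \tag{2}$$
The minimum exists because the constraint set is weakly compact. Importance sampling reaches $\nu$ from about $e^{\mathrm{KL}(\nu\|p)}$ samples of $p$ (Chatterjee and Diaconis, 2018). Thus $\Phi(\log n)$ measures how close $n$ images can come to the reconstructions, and $\Phi(0)=W(p,q)$.

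**Lemma 3.1 (Law of the reconstructions).** *Put $\Lambda=\sqrt L/m$. The law $q$ is the image of a standard Gaussian on $\mathbb R^{d+r}$ under a $\Lambda$-Lipschitz map, and $\mathbb E_q|x|^2\le2\Lambda^2d$. Moreover,*
$$\frac{m^{3/2}}{2(L+\sigma^{-2})^2}\sqrt d\ \le\ W(p,q)\ \le\ (1+\sqrt2)\Lambda\sqrt d .$$

*Proof.* See Appendix A.1.

**Lemma 3.2 (Projection onto the entropy ball).** *For $t,\Delta\ge0$,*
$$0\le\Phi(t)-\Phi(t+\Delta)\le\sqrt{2\Delta/m}. \tag{3}$$
*The function $\Phi^2$ is convex. For $t>0$, let $-2h\le 0$ be a subgradient of $\Phi^2$ at $t$, and let $\nu_t$ attain (2). Every $\nu$ with $\mathrm{KL}(\nu\|p)<\infty$ satisfies*
$$W^2(\nu,\nu_t)\le W^2(\nu,q)-\Phi(t)^2+2h\big(\mathrm{KL}(\nu\|p)-t\big). \tag{4}$$

*Proof.* See Appendix A.2.

### 3.3 Minimax Analysis

Set
$$\underline\Phi(t)=\max\Big\{\Phi(t)/\sqrt2,\ \ \Phi(t)-\sqrt{2t/m}\Big\}.$$

**Theorem 3.1 (Lower bound).** *For every $n\ge1$ there is $u\in\mathcal U$ such that every rule satisfies*
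$$\max_\pm\mathcal R(\hat x,\pm u)\ \ge\ \frac{\sigma^2\kappa}{\sqrt{1+\kappa^2/m^2}}\left(\underline\Phi(\log n)-\sqrt{\frac{8\log(24d)}m}-8\Lambda\right).$$

*Proof.* See Appendix A.3.

**Theorem 3.2 (Upper bound for small shifts).** *For every $\varepsilon>0$ there are $\kappa_0,D>0$, depending only on $\varepsilon,m,L$, with the following property. Let $\kappa\le\kappa_0$, $d\ge d_0(\varepsilon,\kappa,m,L)$ and $n\ge d^D$. There is an estimator $\hat u(X_1,\dots,X_n)\in\mathcal U$ such that PnP-PGD with denoiser $\mathsf D_{\hat u}$ converges linearly, and its limit $\hat x$ satisfies*
$$\sup_{u\in\mathcal U}\mathcal R(\hat x,u)\le\sigma^2\kappa\big(\Phi(\log n)+\varepsilon\sqrt d\big).$$

*Proof.* See Section 4 and Appendix A.7.

**Corollary 3.1 (Minimax error).** *For every $\varepsilon>0$ there are $\kappa_0,D,c>0$, depending only on $\varepsilon,m,L$, such that the following holds. If $\kappa\le\kappa_0$, $d\ge d_0(\varepsilon,\kappa,m,L)$ and $n\ge d^D$, then*
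$$\frac{\Phi(\log n)}{\sqrt2}-\varepsilon\sqrt d\ \le\ \frac{\mathcal R_n}{\sigma^2\kappa}\ \le\ \Phi(\log n)+\varepsilon\sqrt d .$$
*If also $n\le e^{cd}$, then*
$$\Big|\frac{\mathcal R_n}{\sigma^2\kappa}-W(p,q)\Big|\le\varepsilon\sqrt d. \tag{5}$$

*Proof.* Combine the two theorems with $\Phi\le C\sqrt d$. For (5), use $\underline\Phi(t)\ge W(p,q)-2\sqrt{2t/m}$, which follows from (3). ∎

By Lemma 3.1, (5) is a relative error bound for each fixed $\sigma$. The unadapted source denoiser already has error at most $C\sigma^2\kappa\sqrt d$, by (16) below. So for every $\kappa\le m/2$ and large $d$, subexponentially many images improve the worst case by at most a factor depending on $m,L,\sigma$.

**Consequences for the mismatch.** If PnP-PGD with any denoiser converges to $\hat x$, put $\tilde x=\mathsf D_u(\hat x-\eta\nabla f(\hat x))$. Then $\nabla F_u(\hat x)=\hat x-\tilde x+\nabla R_u(\hat x)-\nabla R_u(\tilde x)$ and $d_k\to|\hat x-\tilde x|$. Therefore
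$$\frac{|\nabla F_u(\hat x)|}{1+\sigma^2(L+\kappa)}\le\lim_k d_k\le\frac{|\nabla F_u(\hat x)|}{1+\sigma^2(m-\kappa)}, \tag{6}$$
and both theorems transfer to the limiting mismatch. Without convergence, Theorem 3.1 still applies to a uniformly chosen iterate. It then bounds the expected left side of (1) from below for every $K$.

### 3.4 Gaussian Realizations

Let $p=N(0,I)$, and let $g_i$ be the eigenvalues of $\eta A^\top A/\sigma^2$. Define
$$s_i=\frac{\sqrt{g_i(g_i+\beta^2)}}{1+g_i},\qquad J(a)=\frac{a^2-1}2-\log a .$$

**Proposition 3.1 (Standard Gaussian source).**

*(i) We have $\Phi(t)^2=\min\{\sum_i(a_i-s_i)^2:\ a_i>0,\ \sum_iJ(a_i)\le t\}$.*

*(ii) Let $k=\dim\ker A\ge1$ and $t_0=\sum_{s_i>0}J(s_i)$. For $\log n\ge t_0$,*
$$\sqrt{k/e}\;n^{-1/k}\le\Phi(\log n)\le\sqrt k\,e^{t_0/k}\,n^{-1/k}.$$

*(iii) Consider denoising, with $A=I$, $\eta=1$, $\tau=\sigma$ and $\sigma^2\le3$. Let $\alpha_n\in(0,1]$ solve $J(\alpha_n)=(\log n)/d$. For each $\varepsilon>0$, with $\kappa$ small, $d$ large and $n\ge d^D$ as in Theorem 3.2,*
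$$\Big|\frac{\mathcal R_n}{\sigma^2\kappa\sqrt d}-\Big(\alpha_n-\frac1{\sqrt{1+\sigma^2}}\Big)_+\Big|\le\varepsilon .$$

*Proof.* See Appendix A.8.

Theorem 3.1 is informative at practical sizes. The $\times4$ super-resolution operator of Xu et al. (2026b) has $d=49152$ and $k\ge46080$. For a standard Gaussian source, $W(p,q)\ge\sqrt k$. With $n=10^9$ images, the bracket in Theorem 3.1 still exceeds $0.82\sqrt d$.

For Gaussian sources and $\beta=1$, the reconstruction is the posterior mean. In that case $W^2(p,q)$ is the extra mean squared error paid for perfect perceptual quality (Freirich et al., 2021). Equation (5) shows that the same number sets the floor of adaptation.

## 4 Optimal Proximal Adaptation

The estimator learns $\nabla u$ on an *anchor* law $\nu$ that the images can reach. It carries this information to $q$ along an optimal coupling, which costs $W(\nu,q)$. For small samples the anchor is $p$. For exponentially large samples it is a modification of $\nu_t$.

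### 4.1 A Concentrated Anchor

Reweighted samples estimate averages of $e^{-\kappa u}$, whereas we need averages of $u$. The two can be compared when the anchor is concentrated. The next lemma shows that the projection (2) inherits enough concentration from $q$.

**Lemma 4.1 (Anchor).** *Let $\delta\in(0,1)$, $t\ge\delta d$ and $\Phi(t)\ge\delta\sqrt d$. Then $t\le C_\delta d$. There is a law $\bar\nu$ such that, for each $\theta>0$ and $d\ge C_{\delta,\theta}$,*
$$\mathrm{KL}(\bar\nu\|p)\le t+\delta d/8,\qquad W(\bar\nu,q)\le\Phi(t)+\delta\sqrt d,$$
$$W^2(\nu',\bar\nu)\le\theta d+C_{\delta,\theta}\,\mathrm{KL}(\nu'\|\bar\nu)\quad\text{for all }\nu'. \tag{7}$$

*Proof.* See Appendix A.4.

**Lemma 4.2 (Linear functionals).** *Let $\delta\in(0,1)$, $\kappa\le c_\delta$ and $d\ge C_{\delta,\kappa}$. Suppose that either $\nu=p$, or $\nu=\bar\nu$ as in Lemma 4.1 and $\log n\ge t+\delta d$. Let $G$ be a vector field with $\|G\|_\nu\le\sqrt d$. There is a statistic of $X_1,\dots,X_n$ that, for every $u\in\mathcal U$, lies within $\delta d$ of $\mathbb E_\nu\langle\nabla u,G\rangle$, except with probability at most*
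$$2\exp\big(-c_{\delta,\kappa}\min\{n,e^{\delta d/4}\}\big).$$

*Proof.* See Appendix A.5.

### 4.2 Transported Gradient Matching

The candidates come from a finite net. Its size is bounded by Hermite truncation, as in Bizeul and Klartag (2025).

**Lemma 4.3 (Net).** *For $\delta\in(0,1)$ there is $\mathcal N\subset\mathcal U$ with $\log|\mathcal N|\le d^{C_\delta}$ such that each $u\in\mathcal U$ has some $v\in\mathcal N$ with $\|\nabla u-\nabla v\|_q\le\delta\sqrt d$.*

*Proof.* See Appendix A.6.

Let $(\Xi,Y)$ be an optimal coupling of $q$ and the anchor $\nu$. For $v\in\mathcal N$, put $G_v(Y)=\mathbb E[\nabla v(\Xi)\mid Y]$. Since $\|G_v\|_\nu\le C\sqrt d$, Lemma 4.2 gives, after rescaling, an estimate $\hat\lambda_v$ of $\mathbb E_\nu\langle\nabla u,G_v\rangle$ with error $C\delta d$. We select
$$\hat u\in\arg\min_{v\in\mathcal N}\ \big\{\|\nabla v\|_q^2-2\hat\lambda_v\big\}. \tag{8}$$

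The regularizer $R_{\hat u}$ is convex and smooth. Hence $\mathsf D_{\hat u}$ is the gradient of a strongly convex potential, and $\mathrm{Id}-\mathsf D_{\hat u}$ is a contractive gradient field. These are the structural conditions that Xu et al. (2026b) impose on learned proximal networks and gradient-step denoisers.

## 5 Conclusion

For small smooth shifts of a smooth, strongly log-concave prior in high dimension, the best stationarity error is $\sigma^2\kappa W_2(p,q)$ to leading order. This holds from polynomial sample sizes up to $e^{cd}$, so no loss or architecture can remove the mismatch term of (1) in that range.

The results concern the exact target MAP denoiser. They do not contradict measured PSNR gains, or mismatch measured against another trained network. The estimator (8) depends on $A$ and is not efficient. We have not determined the exact constant for large shifts, nor closed the factor $\sqrt2$ for general problems with exponentially many images.

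## Appendix A Proofs

### A.1 Proof of Lemma 3.1

Put $\tilde A=\sqrt\eta A/\sigma$ and $Q=\tilde A^\top\tilde A$. The point $x=x_0^\star(y)$ solves
$$Qx+\nabla V(x)=QX+\beta\tilde A^\top Z. \tag{9}$$
Take two inputs, with differences $\Delta X,\Delta Z$. Let $\Delta x$ and $g$ be the resulting differences of $x$ and $\nabla V(x)$, and put $w=\tilde A(\Delta x-\Delta X)$. Pairing the difference of (9) with $\Delta x-\Delta X$ gives
$$\langle g,\Delta x\rangle=\beta\langle\Delta Z,w\rangle-|w|^2+\langle g,\Delta X\rangle\le\frac{\beta^2}4|\Delta Z|^2+\frac{|g|^2}{2L}+\frac L2|\Delta X|^2 .$$
Since $|g|^2\le L\langle g,\Delta x\rangle$ and $m|\Delta x|^2\le\langle g,\Delta x\rangle$,
$$m|\Delta x|^2\le|\Delta Z|^2+L|\Delta X|^2. \tag{10}$$
With (F1), this proves the Lipschitz claim. Comparison with the input $(0,0)$ gives $\mathbb E_q|x|^2\le2\Lambda^2d$. The upper bound on $W(p,q)$ follows because $\mathbb E_p|x|^2\le d/m\le\Lambda^2d$.

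For the lower bound, let $\Psi(x)=Qx+\nabla V(x)$, which is Lipschitz with constant $\ell=L+\sigma^{-2}$. Let $a^2$ and $b^2$ be the traces of the covariance of $\Psi$ under $p$ and $q$. Integration by parts and (9) give
$$a^2=\operatorname{tr}\operatorname{Cov}(QX)+2\operatorname{tr}Q+\mathbb E_p|\nabla V|^2,\qquad b^2=\operatorname{tr}\operatorname{Cov}(QX)+\beta^2\operatorname{tr}Q .$$
Cauchy–Schwarz applied to $\mathbb E_p\langle\nabla V,x\rangle=d$ gives $\mathbb E_p|\nabla V|^2\ge md$. Hence $a^2-b^2\ge md$. Also $a\le\ell\sqrt{d/m}$. The bound now follows from $\ell\,W(p,q)\ge a-b\ge md/(2a)$. ∎

### A.2 Proof of Lemma 3.2

For (3), move $\nu_{t+\Delta}$ toward $p$ by the fraction $s=\Delta/(t+\Delta)$ of the geodesic between them. By (F3), the divergence becomes at most $t$. By (F2), the distance moved is at most $s\sqrt{2(t+\Delta)/m}\le\sqrt{2\Delta/m}$.

Next, let $\mu_0,\mu_1$ have finite divergence from $p$, and let $s\in(0,1)$. There is a law $\mu_s$ with
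$$\mathrm{KL}(\mu_s\|p)\le(1-s)\mathrm{KL}(\mu_0\|p)+s\,\mathrm{KL}(\mu_1\|p),$$
$$W^2(\mu_s,q)\le(1-s)W^2(\mu_0,q)+sW^2(\mu_1,q)-s(1-s)W^2(\mu_0,\mu_1).$$
With $q*N(0,\zeta I)$ in place of $q$, this follows from (F3) by expanding the square. Let $\zeta\to0$ and take a weak limit point of the interpolants. Both inequalities persist by lower semicontinuity. They show that $\Phi^2$ is convex.

Finally, take $\mu_0=\nu_t$ and $\mu_1=\nu$, and put $t'=\mathrm{KL}(\nu\|p)$. Then
$$\Phi(t)^2-2hs(t'-t)\le\Phi\big(t+s(t'-t)\big)^2\le(1-s)\Phi(t)^2+sW^2(\nu,q)-s(1-s)W^2(\nu,\nu_t).$$
Subtract $\Phi(t)^2$, divide by $s$ and let $s\to0$. This is the usual variational argument for Wasserstein proximal steps (Ambrosio et al., 2008, Chapter 4). ∎

### A.3 Proof of Theorem 3.1

Put $N=6nd$.

**Step 1: a two-point bound.** We use Le Cam's method. Suppose that $\operatorname{Lip}(\nabla u)\le1$, and that $u$ and $\nabla u$ vanish on a closed set $B$ with $p(B^c)\le1/N$. Suppose also that $\|(a-|\nabla u|)_+\|_q\le b$ for some $a,b\ge0$. We claim that $\pm u\in\mathcal U$ and that every rule satisfies
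$$\max_\pm\mathcal R(\hat x,\pm u)\ge\frac{\sigma^2\kappa}{\sqrt{1+\kappa^2/m^2}}\big((1-1/d)a-b\big). \tag{11}$$

By Markov's inequality, $B$ meets the ball of radius $2\sqrt{d/m}$ about $0$. Hence $\pm u\in\mathcal U$. Since $|u|\le\frac12\operatorname{dist}(\cdot,B)^2$, the isoperimetric bound in (F1) gives
$$\int_{B^c}e^{\kappa|u|}\,dp\le\frac1N\Big(1+\int_0^\infty\kappa\rho\,e^{-(m-\kappa)\rho^2/2}\,d\rho\Big)\le\frac2N .$$
Thus $p_{\pm u}\ge p/(1+2/N)$ on $B$.

Let $P$ be the law of the whole experiment under the source prior, and let $E$ be the event that all $n+1$ images lie in $B$. Both target experiments dominate $\lambda\mathbf 1_EP$, where $\lambda=(1+2/N)^{-n-1}$. Moreover, $\lambda P(E)\ge1-3(n+1)/N\ge1-1/d$.

Write $x^\star=x_0^\star(y)$. Strong convexity gives $|\hat x-x^\star|\le|\nabla F_0(\hat x)|/(\sigma^2m)$. By Cauchy–Schwarz and the parallelogram law,
$$\sigma^2\kappa|\nabla u(x^\star)|\le\sigma^2\kappa|\nabla u(\hat x)|+\frac\kappa m|\nabla F_0(\hat x)|\le\sqrt{1+\frac{\kappa^2}{m^2}}\Big(\frac12\sum_\pm|\nabla F_{\pm u}(\hat x)|^2\Big)^{1/2}.$$
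Take norms in $L^2(\lambda\mathbf 1_EP)$. Under $P$, the point $x^\star$ has law $q$. So the norm of $\nabla u(x^\star)$ is at least $a\sqrt{\lambda P(E)}-b$, which proves (11).

**Step 2: separating reconstructions from images.** Put
$$t=\log(4N),\qquad c_0=\Lambda\sqrt{2\log4},\qquad a=\underline\Phi(t)-3c_0 .$$
By (3),
$$\underline\Phi(t)\ge\underline\Phi(\log n)-\sqrt{8\log(24d)/m}. \tag{12}$$
The theorem is therefore trivial if $a\le0$, so assume $a>0$. Since $d\ge4$, there is a unit vector $e$ orthogonal to the means of $p$, $q$ and $\nu_t$. Define the closed set
$$\Gamma=\{(x,z):\ |x-z|^2\le a^2+2a|\langle e,x+z\rangle|\}.$$
Consider the nonnegative measures $\pi$ on $\Gamma$ whose marginals satisfy $\pi_1\le q$ and $\pi_2\le Np$. They form a weakly compact set, so one of them has maximal mass. We show that this mass is at most $1/2$.

Suppose otherwise. Then $\pi$ gives mass at least $1/4$ to one of the sets $\{\pm\langle e,x+z\rangle\ge0\}$. Let $(\Xi,Y)$ follow the normalized restriction to that set. Let $\nu$ be the law of $Y$, and put $s=|\mathbb E\langle e,Y\rangle|$.

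The law of $\Xi$ is at most $4q$, so by (F2) it is within distance $c_0$ of $q$. In particular $|\mathbb E\langle e,\Xi\rangle|\le c_0$, and hence
$$\mathbb E|\Xi-Y|^2\le a^2+2a(s+c_0)\le a_1^2+2a_1s,\qquad a_1=a+c_0 .$$
Since $\sqrt{a_1^2+2a_1s}\le a_1+s$, the triangle inequality gives
$$W^2(\nu,q)\le a_2^2+2a_2s,\qquad a_2=a+2c_0 .$$
On the other hand, $\nu\le4Np$, so $\mathrm{KL}(\nu\|p)\le t$. By (4) and the choice of $e$, we have $W^2(\nu,q)\ge\Phi(t)^2+s^2$. Therefore
$$\Phi(t)^2\le a_2^2+2a_2s-s^2\le\min\{2a_2^2,\ (a_2+s)^2\}.$$
Also $s\le W(\nu,p)\le\sqrt{2t/m}$. These bounds give $a_2\ge\underline\Phi(t)$, a contradiction.

Now put $S=\operatorname{supp}(q-\pi_1)$ and $B=\operatorname{supp}(Np-\pi_2)$. Then $q(S)\ge1/2$ and $p(B^c)\le1/N$. Furthermore,
$$|x-z|^2\ge a^2+2a|\langle e,x+z\rangle|\qquad(x\in S,\ z\in B). \tag{13}$$
If (13) failed at $(x,z)$, a product neighborhood of this pair would lie in $\Gamma$. Adding to $\pi$ the restriction of $N^{-1}(q-\pi_1)\otimes(Np-\pi_2)$ to that neighborhood would preserve the constraints and increase the mass.

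**Step 3: the perturbation.** The sets $S$ and $B$ are disjoint by (13). Prescribe
$$u(x)=a\langle e,x\rangle,\ \ \nabla u=ae\ \text{ on }S,\qquad u=0,\ \ \nabla u=0\ \text{ on }B .$$
The condition in (F4) is immediate for pairs within $S$ or within $B$. For $x\in S$ and $z\in B$ it reads
$$\tfrac a2|\langle e,x+z\rangle|\le\tfrac14(|x-z|^2-a^2),$$
which is (13). So $u$ extends to $\mathbb R^d$ with $\operatorname{Lip}(\nabla u)\le1$. By (F2),
$$\|(a-|\nabla u|)_+\|_q\le\|\operatorname{dist}(\cdot,S)\|_q\le W\big(q(\cdot\mid S),q\big)\le c_0 .$$
Apply (11) with $b=c_0$. Lemma 3.1 gives $a/d\le1.21\Lambda$, and $4c_0\le6.67\Lambda$. Together with (12), this proves the theorem. ∎

### A.4 Proof of Lemma 4.1

The law $q*N(0,\delta^2I/4)$ is within $\delta\sqrt d/2$ of $q$. Its entropy is at least $-C_\delta d$. The mean of $V$ under it is at most $Cd$, because $V(x)\le\frac d2\log(2\pi/m)+\frac L2|x|^2$. Hence $\Phi(Td)\le\delta\sqrt d/2$ for some $T=C_\delta$, and so $t<Td$. The subgradient inequality at $0$ and at $Td$ now gives
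$$c_\delta\le h\le C_\delta .$$

Let $(\Xi,Y)\sim\pi$ be an optimal coupling of $q$ and $\nu_t$. Put $\ell=\log(d\nu_t/dp)$ and
$$\xi=|\Xi-Y|^2+2h\,\ell_+(Y).$$
Since $\mathbb E\ell_+(Y)\le t+1$, we have $\mathbb E\xi\le\bar\xi:=\Phi(t)^2+2h(t+1)\le C_\delta d$. By Markov's inequality, the event $E=\{\xi\le(1+1/d)\bar\xi\}$ has probability at least $1/(d+1)$. Define $\bar\nu$ as the law of $Y$ given $E$.

Let $\nu'$ have finite divergence from $\bar\nu$, and put $s=\mathrm{KL}(\nu'\|\bar\nu)+\log(d+1)$. Reweight $\pi(\cdot\mid E)$ by $(d\nu'/d\bar\nu)(Y)$. The resulting law $\pi'$ is carried by $E$, has second marginal $\nu'$, and satisfies $\mathrm{KL}(\pi'\|\pi)\le s$.

By data processing and (F2), the first marginal of $\pi'$ is within $\Lambda\sqrt{2s}$ of $q$. Data processing also gives $\mathrm{KL}(\nu'\|p)\le s+\mathbb E_{\pi'}\ell_+(Y)$. Using the bound on $\xi$ that holds on $E$, we obtain
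$$W^2(\nu',q)+2h\,\mathrm{KL}(\nu'\|p)\le\Phi(t)^2+2ht+C_\delta\big(\sqrt{ds}+s\big). \tag{14}$$
By (4), it follows that $W^2(\nu',\nu_t)\le C_\delta(\sqrt{ds}+s)$.

Taking $\nu'=\bar\nu$ gives $W(\bar\nu,\nu_t)=o(\sqrt d)$, so $W(\bar\nu,q)=\Phi(t)+o(\sqrt d)$. Then (14) and $h\ge c_\delta$ give $\mathrm{KL}(\bar\nu\|p)\le t+o(d)$. These error terms depend only on $d,\delta,m,L$.

For general $\nu'$, the triangle inequality gives $W^2(\nu',\bar\nu)\le C_\delta(\sqrt{ds}+s)$. Young's inequality turns this into (7) for large $d$. ∎

### A.5 Proof of Lemma 4.2

Subtract a constant so that $u(0)=0$. Then $|u(x)|\le Cd+|x|^2$. In both cases $\mathbb E_\nu|x|^2\le Cd$. Applying (F1) to $p_u$ gives
$$W(p,p_u)\le\frac{2\kappa}m\|\nabla u\|_p\le C\kappa\sqrt d. \tag{15}$$

**Reduction to a Lipschitz field.** Let $\mathcal C$ be the set of fields $H$ with $\operatorname{Lip}(H)\le1/\delta$ and $|H(0)|\le2\sqrt{d/m}/\delta$. It is convex and contains $0$. It is compact in $L^2(\nu)$ by Arzelà–Ascoli and dominated convergence.

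Let $H$ be the projection of $G$ onto $\mathcal C$, so that $\|H\|_\nu\le\sqrt d$. Since $\pm\nabla u/\delta\in\mathcal C$,
$$\delta^{-1}|\mathbb E_\nu\langle G-H,\nabla u\rangle|\le\mathbb E_\nu\langle G-H,H\rangle\le\|G\|_\nu^2/4\le d/4 .$$
It suffices to estimate $\mathbb E_\nu\langle\nabla u,H\rangle$ within $3\delta d/4$.

**The case $\nu=p$.** We use the integration by parts behind score matching (Hyvärinen, 2005). The known function $\psi=\kappa^{-1}(\operatorname{div}H-\langle\nabla V,H\rangle)$ satisfies
$$\mathbb E_{p_u}\psi=\mathbb E_{p_u}\langle\nabla u,H\rangle .$$
By (15), this differs from $\mathbb E_p\langle\nabla u,H\rangle$ by at most $C_\delta\kappa d\le\delta d/4$.

We have $|\psi|\le C_{\delta,\kappa}(d+|x|^2)$, and the Poincaré inequality gives $\mathbb E_{p_u}|x|^4\le Cd^2$. So $\operatorname{Var}_{p_u}\psi\le C_{\delta,\kappa}d^2$. Split the sample into blocks of a sufficiently large constant size. The median of the block means of $\psi$ is within $\delta d/2$ of $\mathbb E_{p_u}\psi$, except with probability $2e^{-c_{\delta,\kappa}n}$.

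**The case $\nu=\bar\nu$.** For $0\le s\le\delta/2$, let $T_s=\mathrm{Id}+sH$ and $\rho_s=(T_s)_\#\bar\nu$. The map $T_s$ is bi-Lipschitz, with $|\det\nabla T_s|\ge(1-s/\delta)^d$ almost everywhere. A change of variables gives
$$\mathrm{KL}(\rho_s\|p)\le\mathrm{KL}(\bar\nu\|p)+2sd/\delta+Csd .$$
Fix $s_1=c_\delta\le\delta/2$ so that the right side is at most $t+\delta d/4$ for $s\in\{0,s_1\}$. For these two values of $s$, define
$$\Omega_s=\Big\{\frac{d\rho_s}{dp}\le e^{t+\delta d/2}\Big\},\qquad w_s=\mathbf 1_{\Omega_s}\frac{d\rho_s}{dp}.$$
Markov's inequality and $t\le C_\delta d$ give
$$\rho_s(\Omega_s)\ge1-\frac{t+\delta d/4+1}{t+\delta d/2}\ge c_\delta .$$

Put $\mathcal Z=\int e^{-\kappa u}dp$. By the Gibbs variational formula,
$$\log(\mathcal Z\,\mathbb E_{p_u}w_s)=\sup_{\nu'}\big\{-\kappa\,\mathbb E_{\nu'}[u\circ T_s]-\mathrm{KL}(\nu'\|\bar\nu)\big\},$$
where $\nu'$ ranges over laws carried by $T_s^{-1}\Omega_s$.

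Let $\theta=s_1\delta/8$. Taylor's formula, Young's inequality and (7), used with a smaller value in place of $\theta$, give
$$\big|\mathbb E_{\nu'}[u\circ T_s]-\mathbb E_{\rho_s}u\big|\le C\sqrt d\,W(\nu',\bar\nu)+2W^2(\nu',\bar\nu)\le\theta d+C'_\delta\,\mathrm{KL}(\nu'\|\bar\nu).$$
Assume $\kappa C'_\delta\le1$. The last display bounds the supremum from above. The choice $\nu'=\bar\nu(\cdot\mid T_s^{-1}\Omega_s)$ bounds it from below. Together they give
$$\big|\log(\mathcal Z\,\mathbb E_{p_u}w_s)+\kappa\,\mathbb E_{\rho_s}u\big|\le\kappa\theta d+C_\delta .$$

For $\kappa\le m/4$, the Gibbs formula and (F2) give $\log\mathbb E_pe^{\kappa|x|^2}\le2\kappa d/m$. Hence $\mathcal Z\le e^{C\kappa d}$ and $\mathbb E_{p_u}w_s\ge c_\delta e^{-C\kappa d}$. Also $0\le w_s\le ne^{-\delta d/2}$.

Let $\hat w_s=n^{-1}\sum_iw_s(X_i)$. For $\kappa\le c_\delta$ and large $d$, Chernoff's bound shows that $\hat w_0$ and $\hat w_{s_1}$ are both within a factor $2$ of their means, except with probability $2\exp(-e^{\delta d/4})$. On this event,
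$$\Big|\frac1{\kappa s_1}\log\frac{\hat w_0}{\hat w_{s_1}}-\frac{\mathbb E_{\rho_{s_1}}u-\mathbb E_{\rho_0}u}{s_1}\Big|\le\frac{2\theta d}{s_1}+C_{\delta,\kappa}\le\frac{\delta d}2 .$$
The difference quotient is within $s_1d/2\le\delta d/4$ of $\mathbb E_{\bar\nu}\langle\nabla u,H\rangle$. So the scaled log-ratio, set to $0$ when undefined, is the required statistic. ∎

### A.6 Proof of Lemma 4.3

Write $q=T_\#\gamma$ as in Lemma 3.1, with $\gamma$ standard Gaussian. Each field $\nabla u\circ T$ is $\Lambda$-Lipschitz and has norm at most $C\sqrt d$ in $L^2(\gamma)$. By (F5), its projection onto polynomial fields of degree at most $j=\lceil16\Lambda^2/\delta^2\rceil$ has error at most $\delta\sqrt d/4$. These polynomial fields form a space of dimension at most $d(2d+1)^j$.

A $\delta\sqrt d$-separated family of gradients therefore projects to a $\delta\sqrt d/2$-separated subset of a ball of radius $C\sqrt d$ in that space. By volume comparison it has at most $(1+C/\delta)^{d(2d+1)^j}$ elements. A maximal such family is the required net. ∎

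### A.7 Proof of Theorem 3.2

Fix $\delta\in(0,1)$.

**Choice of anchor.** If $\log n\le2\delta d$ or $\Phi(\delta d)\le\delta\sqrt d$, take $\nu=p$. Otherwise, let $t$ be the largest number in $[\delta d,\log n-\delta d]$ with $\Phi(t)\ge\delta\sqrt d$, and take $\nu=\bar\nu$. In every case, (3) and Lemma 4.1 give
$$W(\nu,q)\le\Phi(\log n)+C\sqrt{\delta d}.$$

**Gradient error.** Choose $D$ to exceed the exponent in Lemma 4.3 by one. For large $d$, a union bound shows that all estimates $\hat\lambda_v$ are accurate within $C\delta d$, except with probability $e^{-d}$. Work on this event.

With $(\Xi,Y)$ as in Section 4.2, put $g(\Xi)=\mathbb E[\nabla u(Y)\mid\Xi]$. Then
$$\|g-\nabla u\|_q\le W(\nu,q),\qquad \mathbb E_\nu\langle\nabla u,G_v\rangle=\mathbb E_q\langle g,\nabla v\rangle .$$
So (8) minimizes $\|\nabla v-g\|_q^2$ over $\mathcal N$, up to an error $C\delta d$.

Let $g^\circ$ be the projection of $g$ onto the closure of the convex set $\{\nabla v:v\in\mathcal U\}$ in $L^2(q)$. The projection inequality and the net property give
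$$\|\nabla\hat u-g^\circ\|_q^2\le\|\nabla\hat u-g\|_q^2-\|g^\circ-g\|_q^2\le C\delta d .$$
Since $\|g^\circ-\nabla u\|_q\le\|g-\nabla u\|_q$, we conclude that
$$\|\nabla\hat u-\nabla u\|_q\le\Phi(\log n)+C\sqrt{\delta d}.$$
On the exceptional event, this norm is at most $C\sqrt d$.

**Stationarity error.** Fix $v\in\mathcal U$. The gradient step is nonexpansive and $\mathsf D_v$ is a contraction. So PnP-PGD converges linearly to $x_v^\star(y)$, where $\nabla F_u=\sigma^2\kappa(\nabla u-\nabla v)$. Strong convexity gives
$$|x_v^\star(y)-x_0^\star(y)|\le\frac{2\kappa}m|\nabla v(x_0^\star(y))| .$$
By (10) and (15), the law of $x_0^\star(y)$ under $X\sim p_u$ is within $C\kappa\sqrt d$ of $q$. The same is then true of $x_v^\star(y)$. Hence
$$\mathcal R(x_v^\star,u)\le\sigma^2\kappa\big(\|\nabla u-\nabla v\|_q+C\kappa\sqrt d\big). \tag{16}$$
This holds for every $\kappa\le m/2$. Apply it with $v=\hat u$, conditionally on the training images. Choosing $\delta$, then $\kappa_0$, then $d_0$ completes the proof. ∎

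### A.8 Proof of Proposition 3.1

(i) In an eigenbasis of $A^\top A$, equation (9) gives $q=N(0,\operatorname{diag}(s_i^2))$. For any $\nu$, put $a_i^2=\mathbb E_\nu x_i^2$. The triangle inequality in each coordinate gives $W^2(\nu,q)\ge\sum_i(a_i-s_i)^2$. Gaussian maximality of entropy gives $\mathrm{KL}(\nu\|p)\ge\sum_iJ(a_i)$. Both are equalities for $\nu=N(0,\operatorname{diag}(a_i^2))$.

(ii) We have $J\ge0$ and $J(a)\ge-\frac12-\log a$. So the geometric mean of the $k$ null-space values $a_i$ is at least $e^{-1/2}n^{-1/k}$, which gives the lower bound. For the upper bound, take $a_i=s_i$ when $s_i>0$ and $a_i=e^{t_0/k}n^{-1/k}$ otherwise. This choice is feasible because $J(a)\le-\log a$ on $(0,1]$.

(iii) Here every $s_i$ equals $s=(1+\sigma^2)^{-1/2}\in[1/2,1)$. Convexity and symmetry in (i) give $\Phi(\log n)=\sqrt d\,(\alpha_n-s)_+$. The upper bound is then Theorem 3.2.

For the lower bound, put $N=6nd$, $\rho=\alpha_N\sqrt d$ and $B=\{|x|\ge\rho\}$. The chi-square Chernoff bound gives $p(B^c)\le e^{-dJ(\alpha_N)}=1/N$. Define
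$$u(x)=\int_{|x|}^\infty\big(\min\{\varrho,\ \rho-\varrho\}\big)_+\,d\varrho .$$
Its radial and tangential Hessian eigenvalues lie in $[-1,1]$, and $u,\nabla u$ vanish on $B$. Since $s\sqrt d\ge\rho/2$, we have $|\nabla u|=\Phi(\log N)$ on the sphere $|x|=s\sqrt d$. Also $\mathbb E_q(|x|-s\sqrt d)^2\le2$. Apply (11) with $a=\Phi(\log N)$ and $b=\sqrt2$, and then use (3). ∎

## Appendix B Standard Facts

**(F1) Strong log-concavity.** Let $\mu=e^{-U}$ with $U$ $m$-strongly convex and minimized at $x_U$.

- The law $\mu$ is the image of a standard Gaussian under an $m^{-1/2}$-Lipschitz map (Caffarelli, 2000). It satisfies the Poincaré inequality with constant $1/m$.
- Integration by parts gives $\mathbb E_\mu|x-x_U|^2\le d/m$.
- If $B$ is closed and $\mu(B^c)\le\alpha\le1/2$, then $\mu(\operatorname{dist}(\cdot,B)>\rho)\le\alpha e^{-m\rho^2/2}$. This follows from Gaussian isoperimetry (Bakry and Ledoux, 1996).
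- We have $W(\nu,\mu)\le m^{-1}\|\nabla\log(d\nu/d\mu)\|_\nu$ (Otto and Villani, 2000).

**(F2) Transport inequality** (Talagrand, 1996). If $\mu$ is a $\Lambda$-Lipschitz image of a standard Gaussian, then $W^2(\nu,\mu)\le2\Lambda^2\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$.

**(F3) Convexity along generalized geodesics** (Ambrosio et al., 2008, Chapter 9). Let $p$ be as in Assumption 3.1, and let $\mu,\mu_0,\mu_1$ have finite divergence from $p$. Let $T_i$ be the optimal map from $\mu$ to $\mu_i$. Then $s\mapsto\mathrm{KL}\big(((1-s)T_0+sT_1)_\#\mu\,\|\,p\big)$ is convex on $[0,1]$.

**(F4) Smooth extension** (Wells, 1973; Le Gruyer, 2009). Let values $u(x)$ and gradients $g(x)$ be prescribed on a closed subset of $\mathbb R^d$. They extend to a function with $1$-Lipschitz gradient if and only if all pairs $x,z$ in the set satisfy
$$\big|u(x)-u(z)-\tfrac12\langle g(x)+g(z),x-z\rangle\big|\le\tfrac14\big(|x-z|^2-|g(x)-g(z)|^2\big).$$

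**(F5) Hermite truncation** (see Bizeul and Klartag, 2025, Section 2.3). Let $\gamma$ be a standard Gaussian, and let $\Pi_j$ be the projection in $L^2(\gamma)$ onto polynomials of degree at most $j$. A $\Lambda$-Lipschitz field $G$ with values in $\mathbb R^d$ satisfies
$$\|G-\Pi_jG\|_\gamma^2\le\frac{\mathbb E_\gamma\|\nabla G\|_F^2}{j+1}\le\frac{\Lambda^2d}{j+1}.$$

## References

- L. Ambrosio, N. Gigli and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- D. Bakry and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- K. Baliga (2026). Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
- P. Bizeul and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
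- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- S. Chatterjee and P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Z. Fang, S. Buchanan and J. Sulam (2024). What's in a prior? Learned proximal networks for inverse problems. *ICLR*.
- D. Freirich, T. Michaeli and R. Meir (2021). A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*.
- A. Hyvärinen (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- E. Le Gruyer (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* 19.
- M. Nikolova (2007). Model distortions in Bayesian MAP reconstruction. *Inverse Probl. Imaging* 1.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
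- S. Pesme, G. Meanti, M. Arbel and J. Mairal (2025). MAP estimation with denoisers: convergence rates and guarantees. *NeurIPS*. arXiv:2507.15397.
- S. Shoushtari, J. Liu, E. Chandler, M. S. Asif and U. Kamilov (2024). Prior mismatch and adaptation in PnP-ADMM with a nonconvex convergence analysis. *ICML*.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- K. Vert, G. Meanti, S. Pesme, M. Arbel and J. Mairal (2026). Beyond MMSE: enhancing PnP restoration with ProxiMAP. arXiv:2605.16396.
- J. C. Wells (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8.
- A. Wibisono, Y. Wu and K. Y. Yang (2024). Optimal score estimation via empirical Bayes smoothing. *COLT*.
- G. Xu, J. Li and J. Tang (2026a). A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch. arXiv:2601.09831.
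- G. Xu, J. Li and J. Tang (2026b). Domain adaptation of mismatched proximal denoiser for plug-and-play image reconstruction. arXiv:2607.14894.
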